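# Can Masked Diffusion Sample Exactly under Constraints without Restarts?

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a remasking algorithm that samples exactly from a dependent data distribution conditioned on local constraints. Earlier guarantees for masked diffusion, based on partial rejection sampling, restrict how constraints overlap and obtain exactness through restarts under an acceptance assumption. Recent sampling local lemmas avoid overlap conditions, but they are sequential and require independent variables. We assume that the denoiser has weak interactions, of arbitrary range, and that violation probabilities are small compared with the inverse square of the dependency degree. For $m$ constraints, our sampler uses at most $2+\log_2 m$ expected rounds and at most $m$ expected constraint resamplings. It needs no overlap condition and never restarts. The result covers high-temperature Ising and Potts models on arbitrary graphs. For independent variables, it gives an exact parallel sampler at the optimal degree exponent, with polylogarithmic depth and near-linear work when constraint width and degree are polylogarithmic.

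## 1 Introduction

A generative model used under hard constraints has two jobs. Its output must be valid, and valid outputs should keep the relative probabilities that the model gives them. Masked diffusion suggests an economical approach, which is to hide the faulty parts of a sample and generate them again. We ask when such local repair can be both fast and exact.

For independent variables, partial rejection sampling (PRS) achieves both under a local lemma condition and a separate condition on overlaps between constraints (Guo et al., 2019). Anonymous (2026) carries the PRS termination bounds over to the conditional distributions of masked diffusion. That work also obtains exact samples with polynomial restart overhead, provided every repair is accepted with constant probability. In another direction, Liu et al. (2026a) remove the overlap condition for independent uniform variables by inserting constraints one at a time.

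Combining these advantages raises two difficulties. With dependent data, a violation carries information about variables far outside its scope. Without an overlap condition, the PRS mask can spread through the whole instance. We handle the first by writing the data as a function of independent seeds. We handle the second by starting from a random mask whose distribution is *quasi-stationary*: one update removes a part of the mask with probability exactly $1/2$ and otherwise leaves its distribution unchanged. The updates use the signed expansion of Liu et al. (2026a), which we extend to dependent data.

**Contributions.**

- We prove a sampling local lemma for weakly dependent data, with the optimal exponent of the dependency degree.
- We obtain logarithmically many rounds and linearly many resamplings together with exact output. No overlap condition, acceptance assumption or restart is needed.
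- For product distributions, we turn the rounds into a parallel algorithm. We know of no earlier sampler with polylogarithmic depth and polynomial work at this exponent without an overlap condition, even for bounded-degree $k$-SAT.

## 2 Background

### 2.1 Denoisers and constraints

Let $p=p_{\rm data}$ have full support on a finite space $\Omega=\prod_{v=1}^n\Sigma_v$. An exact denoiser returns the conditional law under $p$ of a masked variable given the visible ones.

Constraint $c\in[m]$ has a bad event $A_c$, determined by a nonempty scope $V_c$ of at most $k$ variables. Two constraints are neighbors if their scopes meet, and $\Delta$ is the largest number of neighbors. Write $\Gamma^+(c)$ for $c$ together with its neighbors, and $V(S)$ for the union of the scopes in $S$. Put
$$\mathcal F=\Omega\setminus\bigcup_c A_c,\qquad p_{\mathcal F}=p(\cdot\mid\mathcal F),\qquad p_\star=\max_c p(A_c).$$

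### 2.2 Guarantees for local repair

Let $r_\star$ be the largest probability that the values shared by two neighbors extend to a violation of the second. For product $p$ and $\Delta\ge2$, PRS takes $O(\log m)$ expected rounds when
$$6e\,p_\star\Delta^2\le1,\qquad 3e\,r_\star\Delta\le1. \tag{1}$$
Theorem 3.1 of Anonymous (2026) gives a termination certificate for conditional resampling. Its symmetric form is an analogue of (1), and gives feasibility in $2(1+\log m)$ expected rounds and $2m$ expected resamplings. Theorem 4.1 there adds exactness through an acceptance test.

Both additional hypotheses are restrictive. If two clauses on fair bits share exactly one variable, then $r_\star\ge1/2$ and (1) fails. For acceptance, take independent pairs of fair bits that agree with probability $(1+\varepsilon)/2$, and constrain only the first bit of each pair. A repair of $b$ bits can then have acceptance probability at most $((1-\varepsilon)/(1+\varepsilon))^b$, and $b$ can be linear in $n$.

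For uniform $p$, Liu et al. (2026a) sample exactly under $4e\,p_\star(\Delta+1)^2\le1$, in near-linear sequential time. The exponent 2 cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$ (Bezáková et al., 2019; Anonymous, 2026, Proposition C.10).

## 3 Masked diffusion with quasi-stationary masks

### 3.1 A condition on the denoiser

Fix a reference symbol at each position, either the mask symbol or an ordinary value. For $I\subseteq[n]\setminus\{v\}$, let $p_v^I(\cdot\mid x)$ be the prediction at $v$ when the positions in $I$ show $x_I$ and the other positions show their reference symbols. Define
$$\nu_v=p_v^{\varnothing},\qquad \nu=\bigotimes_v\nu_v,\qquad \partial_Sp_v=\sum_{I\subseteq S}(-1)^{|S\setminus I|}p_v^I .$$
The difference $\partial_Sp_v$ measures the joint effect of the positions in $S$. By Möbius inversion,
$$p(X_v=y\mid x_{[n]\setminus v})=\nu_v(y)+\sum_{S\ne\varnothing}\partial_Sp_v(y\mid x). \tag{2}$$

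**Definition 3.1** (Weak dependence). Let $0\le\alpha\le1/16$ and $0\le\delta\le1/2$. We call $p$ *$(\alpha,\delta)$-weakly dependent* if there is a nonnegative matrix $a$, with zero diagonal and all row and column sums at most $\alpha$, such that
$$|\partial_Sp_v(y\mid x)|\le\delta\,\nu_v(y)\,|S|!\prod_{u\in S}a_{vu} \tag{3}$$
for all $v,x,y$ and nonempty $S\subseteq[n]\setminus\{v\}$.

Product distributions have $\alpha=\delta=0$. In general, every variable may depend on every other, and $a$ need not be related to the constraints.

### 3.2 An exact sampling guarantee

The sampler stores seeds that encode an assignment. It shares the constraints among *workers*, each of which holds a *stack* of small sets of seeds. The union of these sets is the mask. Given the stacks, the seeds have their original law conditioned on every violation depending on a masked seed. An update may change the worker's stack, redraw nearby seeds, or retire the worker.

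**Algorithm 1** Quasi-stationary repair

1. Split the constraints into $\lceil m/(\Delta+1)\rceil$ groups of size at most $\Delta+1$, one per worker.
2. Draw the seeds (Appendix A). Give each worker an independent random stack (Appendix D.1).
3. While some worker is active, perform a *round*: update every active worker once by Algorithm 2, in a fresh uniformly random order.
4. Return the encoded assignment.

A *constraint resampling* redraws the seeds that determine one scope. We charge one operation for:

- a denoiser call, or a sum of or draw from predicted distributions;
- a constraint evaluation, or a draw from $\nu(\cdot\mid A_c)$;
- an arithmetic or dictionary step, a uniform real, or an index drawn from a row or column of $a$.

The matrix $a$ and the numbers $\nu(A_c)$ are given. This access to constraints is immediate for clauses and for constraints specified by their violating patterns.

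**Theorem 3.2** (Exact sampling without overlap conditions or restarts). *Suppose that $p$ is $(\alpha,\delta)$-weakly dependent and*
$$e^{3\delta k}(1+\alpha k)\,p_\star(\Delta+1)^2\le2^{-32}. \tag{4}$$
*Then $p(\mathcal F)>0$, and Algorithm 1 stops almost surely with output law exactly $p_{\mathcal F}$. Its number of rounds $\tau$ is independent of the output and satisfies*
$$\Pr(\tau>t)\le m2^{-t},\qquad \mathbb E\tau\le2+\log_2m .$$
*The expected number of constraint resamplings is at most $m$. The expected number of operations is $O(n)+m\,\mathrm{poly}(k,\Delta)$.*

Condition (4) uses only unconditional violation probabilities under the data. To prove the theorem, we arrange the possible stacks of a worker in a tree. The signed expansion supplies moves between stacks that preserve the conditional law of the seeds. We choose their probabilities so that every subtree loses exactly half its mass in one update. The workers then retire at independent geometric times. Appendices A–D give the proof.

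### 3.3 Pairwise models

**Corollary 3.3** (High-temperature data). *Let*
$$p(x)\propto\exp\Big(\sum_v\phi_v(x_v)+\sum_{u<v}\Phi_{uv}(x_u,x_v)\Big),\qquad \beta=\max_v\sum_{u\ne v}\|\Phi_{uv}\|_\infty\le2^{-12}.$$
*Then $p$ is $(1/16,\,2^{11}\beta)$-weakly dependent. Hence, for an absolute constant $C$, Theorem 3.2 applies whenever $Ck\,e^{C\beta k}p_\star(\Delta+1)^2\le1$.*

The interaction graph, signs, fields and alphabets are arbitrary. For example, a zero-field Ising model has $p_\star\le2^{-k}e^{2\beta k}$ on clauses of width $k$. We can therefore condition it exactly on any $k$-CNF formula with $\Delta+1\le2^{(1/2-O(\beta))k}/O(\sqrt k)$. The proof is in Appendix A.2.

## 4 Sampling product distributions in parallel

Updates within a round are applied in order. For product data, the region that an update can touch is known when the round begins, so most updates can run simultaneously.

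**Theorem 4.1** (A parallel sampling local lemma). *Let $p$ be a product distribution with $p_\star(\Delta+1)^2\le2^{-32}$, and put $n'=n+m$. Algorithm 1 has a PRAM implementation with output law exactly $p_{\mathcal F}$ and expected work $n'\,\mathrm{poly}(k,\Delta,\log n')$. With probability at least $1-(n')^{-10}$, its depth is $\mathrm{poly}(k,\Delta,\log n')$.*

The proof, in Appendix E, uses the fact that the stacks remain independent in every round, although their workers modify the same assignment.

**Limitations.** Our unoptimized constant is much smaller than those of Guo et al. (2019) and Liu et al. (2026a). We use a different masking policy from PRS and keep auxiliary state. The certificate of Anonymous (2026) also covers some kernels outside Definition 3.1. We prove the depth bound only for product data, and we report no experiments.

## 5 Conclusion

For weakly dependent data, a quadratic local lemma condition suffices for exact repair in logarithmically many rounds. It remains open whether the depth bound extends to dependent data, whether it can be made polylogarithmic in $\Delta$, and whether Dobrushin's first-order condition can replace (3).

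## A Independent seeds for dependent data

Except in Appendix A.2, we assume the hypotheses of Theorem 3.2 and write
$$D=\Delta+1,\qquad \bar p=\frac{2^{-32}}{(1+\alpha k)D^2},\qquad B=\lceil28(1+\alpha k)D\rceil,\qquad \Lambda=BD .$$
By (2) and (3), every full conditional at $v$ is at least $(1-\delta\sum_{j\ge1}\alpha^j)\nu_v\ge e^{-\delta}\nu_v$. Conditionals given fewer variables are mixtures of these. The chain rule gives $\nu(A_c)\le e^{\delta k}p(A_c)$, so (4) implies
$$(1+2\delta)^{|V_c|}\nu(A_c)\le\bar p. \tag{5}$$

### A.1 The seed representation

We use a decomposition in the style of Kalikow (1990) and Galves et al. (2010). A *site* is an integer $s\le n$. It represents the variable $v(s)\in[n]$ congruent to $s$ modulo $n$. Put $b_{su}=a_{v(s)v(u)}$ if $s-n<u<s$, and $b_{su}=0$ otherwise. The row sums $b_s$ and the column sums of this matrix are at most $\alpha$.

Each site has an independent *seed* $(L_s,\zeta_s)$. Here $\zeta_s$ is uniform on $[0,1]$, and $L_s$ is an independent *list* of sites with
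$$\mathbb P\big(L_s=(u_1,\dots,u_j)\big)=(1-b_s)\prod_{i=1}^jb_{su_i},\qquad j\ge0. \tag{6}$$
For a set $U$, its set of *ancestors* $\mathrm{an}(U)$ is the smallest set containing $U$ and all entries of the lists of its members. We also call $s$ a *descendant* of each site in $\mathrm{an}(\{s\})$. Lists point to smaller sites and have mean length at most $1/15$. Counting chains gives $\mathbb E|\mathrm{an}(\{s\})|<2$.

Define values $X_s$ recursively, with $v=v(s)$. If $L_s$ is nonempty and has distinct entries, let $S$ be the set of variables they represent, let $x_S$ be their values, and put
$$\kappa_s=\nu_v+\frac{\partial_Sp_v(\cdot\mid x)}{|S|!\,\mathbb P(L_s)},$$
where $\mathbb P(L_s)$ is the probability (6) of the realized list. Otherwise put $\kappa_s=\nu_v$. The differences $\partial_Sp_v$ have total mass zero, and (3) gives $|\kappa_s-\nu_v|\le2\delta\nu_v$. Thus $\kappa_s$ is a probability distribution. Split $[0,1]$ into intervals of lengths $\kappa_s(y)$, and let $X_s$ be the value whose interval contains $\zeta_s$.

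**Lemma A.1** (Law of the encoded assignment). *$(X_1,\dots,X_n)$ has law $p$.*

*Proof.* Averaging $\kappa_s$ over $L_s$ gives (2), with the context read from the preceding $n-1$ sites. Place an independent sample of $p$ on the sites in $(-jn-n,-jn]$ and compute all later values from the seeds. Each step is a Gibbs update of the latest $n$ values, so the values on $[n]$ have law $p$. They equal $X_1,\dots,X_n$ unless $\mathrm{an}([n])$ contains a site $s\le-jn$. This probability tends to zero as $j\to\infty$. □

### A.2 Proof of Corollary 3.3

Assume $\beta>0$. Take an ordinary reference assignment $o$, and put $J_{uv}=\|\Phi_{uv}\|_\infty$ and $a_{vu}=J_{uv}/(16\beta)$. Fix $v,x,y$ and a set $S$ of size $j\ge1$. For $z\in\mathbb C^S$, define
$$\psi_y(z)=\sum_{u\in S}z_u\big(\Phi_{uv}(x_u,y)-\Phi_{uv}(o_u,y)\big),\qquad g(z)=\frac{e^{\psi_y(z)}}{\sum_{y'}\nu_v(y')e^{\psi_{y'}(z)}} .$$
Then $p_v^I(y\mid x)=\nu_v(y)g(\mathbf 1_I)$. Hence $\partial_Sp_v(y\mid x)/\nu_v(y)$ is the integral over $[0,1]^S$ of the mixed derivative of $g$.

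If each $z_u$ is within $1/(8jJ_{uv})$ of $[0,1]$, then every $|\psi_{y'}|$ is at most $2\beta+1/4\le1/2$. Therefore $|g|\le\sqrt e/(2-\sqrt e)<5$. Cauchy's estimate and $j^j\le e^jj!$ bound the derivative by
$$5\prod_{u\in S}(8jJ_{uv})\le5(128e\beta)^j\,j!\prod_{u\in S}a_{vu}\le2^{11}\beta\,j!\prod_{u\in S}a_{vu}.$$
If some $J_{uv}=0$, the derivative vanishes. This proves (3). □

## B Removing one batch from the mask

### B.1 Masks and frames

A *mask* is a finite set $W$ of sites. Put $K_c=\mathrm{an}(V_c)$. Call $c$ *live* if it is violated and $K_c\cap W=\varnothing$. Let $G_W$ be the event that no constraint is live. We can decide liveness by exploring from $V_c$ and stopping on reaching $W$. Thus **$G_W$ does not depend on the seeds in $W$**.

Let $\mathbb P_W$ be the restriction of $\mathbb P$ to $G_W$. Put $Z_W=\mathbb P(G_W)$ and $\mu_W=\mathbb P_W/Z_W$. Lemma C.3 shows that $Z_W>0$. Under $\mu_\varnothing$, the encoded assignment has law $p_{\mathcal F}$.

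A *batch* is a union of at most $D$ scopes, or a set of at most $B$ sites. Every batch $P$ meets at most $\Lambda$ scopes and satisfies $\alpha|P|\le B$.

Fix a batch $P$. Consider constraints $c_1,\dots,c_t$ with disjoint scopes, together with lists of positive probability on the finite set
$$U(T)=U_1\cup\dots\cup U_t,\qquad U_j=\mathrm{an}\big(V(\Gamma^+(c_j))\big),$$
where ancestors are computed from these lists. Put $U_0=P$. The *rank* of a constraint $f$ is $(j,f)$, where $j$ is least with $K_f\cap U_j\ne\varnothing$. It is undefined if there is no such $j$. Ranks are ordered lexicographically.

These data form a *frame* $T$ if the ranks of $c_1,\dots,c_t$ increase and the rank of each $c_j$ has first coordinate less than $j$. Write $|T|=t$, let $N(T)$ be the total length of its lists, and put
$$\ell(T)=2t+\lfloor N(T)/B\rfloor .$$
We allow the empty frame, and call $T$ even or odd according to $|T|$. Deleting $c_t$ and the lists no longer needed gives the *parent* of $T$. Appending a constraint changes no rank that was already defined. Frames do not depend on the mask.

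### B.2 The transfer step

This subsection adapts the 2-tree expansion and even-to-odd transfer of Liu et al. (2026a) to the random scopes $K_c$.

Fix $W$ and $P$. Let $E_T$ be the event that the lists on $U(T)$ are those of $T$, every $c_j$ is live, and no live neighbor of any $c_j$ outranks $c_j$. It depends only on the seeds in $U(T)$. Put
$$\theta_T=\mathbb P(E_T),\qquad W_T=W\cup P\cup U(T),\qquad H_T=E_T\cap G_{W_T}.$$
Thus $H_T$ says that $E_T$ holds and every constraint live for $W$ has a rank. For nonempty $T$, let $F_T$ be the part of $H_T$ on which no live constraint outranks $c_t$. Put $F_\varnothing=G_W$.

**Lemma B.1** (Partition by the highest live constraint). *$H_T$ is the disjoint union of $F_T$ and the events $F_{T'}$ over the children $T'$ of $T$.*

*Proof.* On $H_T\setminus F_T$, let $c$ be the live constraint of highest rank. It outranks every $c_j$, so by $E_T$ it neighbors none of them. Appending $c$ with the actual lists gives a child $T'$, and $F_{T'}$ holds.

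Conversely, suppose $F_{T'}$ holds for a child with last constraint $c$. Then $E_T$ holds. Every live constraint has rank at most that of $c$, whose first coordinate is at most $t$. All these ranks are therefore already defined for $T$. So $H_T\setminus F_T$ holds and $c$ is its highest live constraint, which determines $T'$. □

For an even frame $T$, the *transfer* at $(W,P,T)$ acts on seeds in $G_{W_T}$ as follows.

1. Overwrite the seeds in $U(T)$ by an independent draw from $\mathbb P(\cdot\mid E_T)$. Now $H_T$ holds.
2. If $T$ is empty and $F_\varnothing$ holds, report *pass* and stop.
3. If $F_T$ holds, let $T'$ be the parent of $T$. Otherwise let $T'$ be the child for which $F_{T'}$ holds.
4. Redraw the seeds in $U(T')$ from $\mathbb P$, and report $T'$.

**Lemma B.2** (Balance of transfers). *Apply the transfer at each even $T$ to the measure $\theta_T\mathbb P_{W_T}$. In total, the output measure is $\mathbb P_W$ on the report "pass" and $\theta_{T'}\mathbb P_{W_{T'}}$ on each odd report $T'$.*

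*Proof.* The event $G_{W_T}$ ignores the seeds in $U(T)$, so Step 1 produces $\mathbb P$ restricted to $H_T$. By Lemma B.1, the passing part is $\mathbb P_W$. An odd $T'$ receives $F_{T'}$ from its parent and $F_T$ from each child $T$. These events partition $H_{T'}$. Step 4 maps $\mathbb P$ restricted to $H_{T'}$ to $\theta_{T'}\mathbb P_{W_{T'}}$. □

## C Bounding and estimating the weights

### C.1 A distribution on frames

Put $\bar\theta_T=\bar p^{\,|T|}\prod_{s\in U(T)}\mathbb P(L_s)$, using the lists of $T$.

**Lemma C.1** (Frame generator). *For each batch $P$, there is a procedure that reads neither the current seeds nor the mask, and returns a failure symbol $\bot$ or a nonempty frame. Its output probabilities $q_P$ satisfy*
$$\bar\theta_T\le32^{-\ell(T)}q_P(T)\quad(T\ne\varnothing),\qquad \sum_{\ell(T)=l}q_P(T)\le8^{-l}. \tag{7}$$
*Each nonempty $T$ determines batches $P_1(T),\dots,P_{\ell(T)}(T)$ with union $U(T)$. If $|T|=1$, then $P_1(T)=V(\Gamma^+(c_1))$. These batches and $q_P(T)$ can be computed in $\mathrm{poly}(\ell(T),k,\Delta)$ operations.*

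*Proof.* Let $\lambda=e^{14/B}\le1+28/B\le2$. A *tilted list* has the law $\widetilde{\mathbb P}$ obtained from (6) by replacing $b$ with $\lambda b$.

*The procedure.* Start with the batch $P_0=P$ and no lists. Return $\bot$ whenever a choice is impossible or falls in unassigned probability mass.

First draw $l\ge1$ with probability $8^{-l}$. Draw uniformly a nonempty sequence $0\le j_1\le\dots\le j_t<l$ with $t\le l$. There are at most $4^l$ such sequences. For $i=1,\dots,t$, choose a constraint $f_i$ by one of two rules, each used with probability $1/2$.

- *Direct rule.* Choose each constraint whose scope meets $P_{j_i}$ with probability $1/\Lambda$.
- *Chain rule,* available when $\alpha>0$. Choose $u_0\in P_{j_i}$ uniformly and $h\ge1$ with probability $2^{-h}$. For $g=1,\dots,h$, choose $u_g=s$ with probability $b_{su_{g-1}}/\alpha$, failing if $s$ already has a list. Give it the list $L'u_{g-1}L''$, where $L',L''$ are independent tilted lists at $s$. Finally choose each constraint containing $u_h$ with probability $1/D$.

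After choosing $f_i$, explore $\mathrm{an}(V(\Gamma^+(f_i)))$, drawing tilted lists where they are missing. Append the batch $V(\Gamma^+(f_i))$. Then append the other sites that received lists in this step, in increasing order and in groups of $B$, with the last group possibly smaller. Fail if the total list length reaches $lB$.

Return $T$ if the chosen constraints and lists form, in some order, a frame $T$ with $\ell(T)=l$, and the run is the canonical run defined next. The order is unique, because $c_j$ must be the remaining constraint of least rank relative to $U_0,\dots,U_{j-1}$.

*The canonical run.* Fix $T$. At any step, call a remaining constraint $f$ of $T$ *attached* to an existing batch $P_j$ if the lists of $T$ contain a chain $u_h\to\dots\to u_0$, with $h\ge0$, $u_h\in V_f$ and $u_0\in P_j$, such that $u_1,\dots,u_h$ have not yet received lists.

Some constraint is attached. Indeed, the first remaining one in frame order has a chain to $P$ or to an earlier $U_j$. Stop this chain when it first meets an existing batch. All sites with lists lie in existing batches, so the chain qualifies.

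Choose the least possible $j$, and then $f$, the chain and its list positions by a fixed breadth-first rule. Use the direct rule if $h=0$, and the chain rule otherwise. Draw the lists of $T$. Attachments to an existing batch can only disappear as the run proceeds, so the indices $j$ never decrease.

Each site placed in a group is a list entry. Hence at most $2t+\lfloor N(T)/B\rfloor=\ell(T)$ batches are appended, and all the indices used are less than $\ell(T)$. Also $N(T)<\ell(T)B$. So this is a valid run. Pad its batches with empty ones to define the $P_j(T)$. The number $q_P(T)$ is the probability of this one run, an explicit product.

*Its probability.* Write $\ell=\ell(T)$ and $N=N(T)$. Including its factor $1/2$ from $2^{-h}$, a chain site $s$ contributes
$$\frac{1-\lambda b_s}{2\alpha\lambda}\,\widetilde{\mathbb P}(L_s)\ge\frac{1}{8\alpha}\,\widetilde{\mathbb P}(L_s).$$
We have $1/(8\alpha)\ge1$ and $\alpha|P_j|\le B$. So, apart from tilted list probabilities, either rule contributes at least $1/(16\Lambda)$. Therefore
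$$q_P(T)\ge32^{-\ell}(16\Lambda)^{-t}\prod_{s\in U(T)}\widetilde{\mathbb P}(L_s).$$
For each site,
$$\frac{\mathbb P(L_s)}{\widetilde{\mathbb P}(L_s)}=\frac{1-b_s}{1-\lambda b_s}\,\lambda^{-|L_s|}\le\exp\Big(\frac{32\alpha-14|L_s|}{B}\Big).$$
Since $|U(T)|\le tkD+N$, the product of these ratios is at most $e^{2t-12N/B}$. Also $16e^2\bar p\Lambda\le16e^2\cdot29\cdot2^{-32}\le2^{-20}$. Thus
$$\frac{\bar\theta_T}{q_P(T)}\le32^{\ell}\,2^{-20t}\,2^{-10\lfloor N/B\rfloor}=32^{-\ell}.$$
The second bound in (7) follows from the draw of $l$. □

### C.2 Drawing the seeds of a frame

**Lemma C.2** (Frame trial). *There is a trial that succeeds with probability $\theta_T/\bar\theta_T$ and, given success, returns seeds on $U(T)$ with law $\mathbb P(\cdot\mid E_T)$. In particular, $\theta_T\le\bar\theta_T$.*

*Proof.* Fix the lists of $T$. For each $c_j$, continue with probability $(1+2\delta)^{|V_{c_j}|}\nu(A_{c_j})/\bar p$, which is at most one by (5). Draw a pattern $y$ on its scope from $\nu(\cdot\mid A_{c_j})$.

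Process $U(T)$ in increasing order. At a site in one of these scopes, continue with probability $\kappa_s(y_s)/((1+2\delta)\nu_s(y_s))$, and draw $\zeta_s$ uniformly from the interval for $y_s$. At other sites draw $\zeta_s$ uniformly from $[0,1]$.

Multiplying these factors shows that the surviving vector $\zeta$ has density $\bar p^{-t}$ where all the $c_j$ are violated, and zero elsewhere. Declare success if $E_T$ holds. □

### C.3 Ratios of normalizing constants

**Lemma C.3** (Effect of one batch). *For every mask $W$ and batch $P$, we have $0<Z_W\le Z_{W\cup P}\le\frac98Z_W$. Consequently, an event $A$ determined by the seeds in a finite set $U$ satisfies*
$$\mu_W(A)\le(9/8)^{|U|}\,\mathbb P(A). \tag{8}$$

*Proof.* Monotonicity is immediate. For the upper bound, use downward induction on $|W\cap[n]|$. Let $Z^*$ be the supremum of $Z_{W\cup P}$ over all batches. Lemma B.1 for the empty frame gives
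$$Z_{W\cup P}\le Z_W+\sum_{|T|=1}\theta_TZ_{W_T}.$$
If $\theta_T>0$, then $V_{c_1}$ misses $W$. So the sum vanishes when $[n]\subseteq W$. Otherwise, the induction hypothesis applies to $W\cup P_1(T)$ and all its finite supersets. Adding $P$ and the other batches of $T$ gives $Z_{W_T}\le(9/8)^{\ell(T)}Z^*$. By (7), the sum is at most $Z^*/9$. Hence $Z^*\le\frac98Z_W$.

Positivity follows from $Z_{[n]}=1$ by removing sites one at a time. Finally, $\mathbb P(A\cap G_W)\le\mathbb P(A)Z_{W\cup U}$, which gives (8). □

Define $\rho(W,P)=Z_{W\cup P}/Z_W$. For nonempty $T$, with $P_0=P$ and $P_j=P_j(T)$, define
$$\omega(W,P,T)=\frac{\theta_TZ_{W_T}}{q_P(T)Z_W}=\frac{\theta_T}{q_P(T)}\prod_{j=0}^{\ell(T)}\rho(W\cup P_0\cup\dots\cup P_{j-1},P_j). \tag{9}$$
Since $\ell=\ell(T)\ge2$,
$$0\le\omega\le32^{-\ell}(9/8)^{\ell+1}\le8^{-\ell}/9. \tag{10}$$
Comparing total masses in Lemma B.2 gives the absolutely convergent identity
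$$\rho(W,P)=1-\sum_{T\ne\varnothing}(-1)^{|T|}q_P(T)\,\omega(W,P,T). \tag{11}$$

We estimate these quantities by two mutually recursive procedures, using fresh randomness throughout.

- For $\widehat\omega$, use the product in (9). Replace $\theta_T$ by $\bar\theta_T$ times the success indicator of a frame trial, and each $\rho$ by an independent $\widehat\rho$.
- For $\widehat\rho$, run the generator. Return $1$ on $\bot$, and $1-(-1)^{|T|}\widehat\omega$ on a frame $T$.

**Lemma C.4** (Bounded unbiased estimators). *Both procedures stop almost surely and are unbiased. Moreover, $|\widehat\rho-1|\le1/8$, and $\widehat\omega$ satisfies (10).*

*Proof.* By (7), a call to $\widehat\rho$ makes at most $\sum_l(l+1)8^{-l}=15/49$ recursive calls in expectation. The recursion is therefore finite almost surely, and the bounds follow by induction from its leaves.

Replace all calls at depth $d$ by the true ratios. The resulting estimators obey the same bounds, and are unbiased by (9), (11) and independence. Let $d\to\infty$ and apply bounded convergence. □

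## D The quasi-stationary update

### D.1 Stacks and moves

A *stack* is a finite word $\gamma$ with an associated *top batch* $P(\gamma)$. The top batch of the empty word is the union of the worker's scopes. We may extend $\gamma$ by a letter $*$, by $\bot$, or by a nonempty frame for $P(\gamma)$. If
$$\gamma=\gamma'\,T*^{\,j-1}\qquad\text{with }1\le j\le\ell(T), \tag{12}$$
then $P(\gamma)=P_j(T)$. Every other nonempty word has an empty top batch.

The mask of a stack is the union of the top batches of all its prefixes, including itself. Write $\gamma[T]=\gamma\,T*^{\,\ell(T)-1}$, so that passing from $\gamma$ to $\gamma[T]$ adds $U(T)$ to the mask. Let $\gamma^-$ be $\gamma$ without its last letter. For the empty word, $\gamma^-$ is the retired state, whose mask is empty.

The initial law $\pi$ grows a stack from the empty word. At each step, stop with probability $3/4$, append $*$ with probability $1/8$, or append the output of the generator for the top batch with probability $1/8$. Let $\sigma(\gamma)$ be the probability that $\gamma$ is a prefix of the result. Then
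$$\pi(\gamma)=\tfrac34\sigma(\gamma),\qquad \sum_\gamma\sigma(\gamma)=\tfrac43,\qquad \sigma(\gamma)=\sigma(\gamma')\,q(T)\,8^{-j}\ \text{ in case (12)},$$
where we omit the subscript on $q$. The law $\pi$ does not depend on the other workers.

Fix the other stacks, and let $W_\gamma$ be the union of their masks with that of $\gamma$. Put
$$\rho_\gamma=\rho(W_{\gamma^-},P(\gamma)),\qquad \omega_{\gamma,T}=\omega(W_{\gamma^-},P(\gamma),T).$$
Define
$$h_\gamma=1-(-1)^{|T|}\,8^j\,\omega_{\gamma',T}\,h_{\gamma'} \tag{13}$$
in case (12), and $h_\gamma=1$ otherwise. Substituting independent estimators $\widehat\omega$ gives an unbiased estimator $\widehat h_\gamma$. By (10) and induction, $|\widehat h_\gamma-1|\le\frac19\cdot\frac98=\frac18$.

**Algorithm 2** Updating a worker with stack $\gamma$

Compute independent estimates $\widehat h_\gamma$ and $\widehat\rho_\gamma$. Choose at most one of the following moves, and otherwise do nothing.

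- *Test,* with probability $\frac23\widehat h_\gamma\widehat\rho_\gamma$. Apply the transfer at $(W_{\gamma^-},P(\gamma),\varnothing)$. Move to $\gamma^-$ on a pass, and to $\gamma[T']$ on the report $T'$.
- *Plant,* with probability $\frac23(1-\widehat h_\gamma)$, available only if $\gamma=\gamma'[T]$ with $T$ even. Apply the transfer at $(W_{\gamma'^-},P(\gamma'),T)$. Move to $\gamma'[T']$ on the report $T'$.

These probabilities are nonnegative and sum to at most $\frac{27}{32}+\frac1{12}<1$. A plant can be chosen only if the trial for $T$ inside $\widehat h_\gamma$ succeeded. We use that trial's seeds in Step 1 of the transfer. They have the required law, because the choice of move depends on the trial only through its success.

**Lemma D.1** (An update halves the active mass). *Fix the other stacks. Suppose that $\gamma\sim\pi$ and that, given $\gamma$, the seeds have law $\mu_{W_\gamma}$. After an update, the worker has retired with probability $1/2$ and has stack $\gamma$ with probability $\pi(\gamma)/2$. Given its new state, the seeds have law $\mu_W$ for the new total mask $W$.*

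*Proof.* Put $y_\gamma=\sigma(\gamma)h_\gamma/2$. In case (12), equation (13) becomes
$$y_\gamma+(-1)^{|T|}\,y_{\gamma'}\,q(T)\,\omega_{\gamma',T}=\sigma(\gamma)/2. \tag{14}$$
In every other case $y_\gamma=\sigma(\gamma)/2$.

Say that the test at $\gamma$ and the plants at the stacks $\gamma[T]$ *belong to* $\gamma$. The test is chosen with total probability $\pi(\gamma)\frac23h_\gamma\rho_\gamma=y_\gamma\rho_\gamma$. For even $T$, the plant at $\gamma[T]$ is chosen with total probability
$$\pi(\gamma[T])\cdot\tfrac23(1-h_{\gamma[T]})=y_\gamma\,q(T)\,\omega_{\gamma,T}.$$
Given the stacks, the choice of move is independent of the seeds. So the moves belonging to $\gamma$ have exactly the inputs of Lemma B.2, multiplied by $y_\gamma/Z_{W_{\gamma^-}}$. They deliver mass $y_\gamma$ to $\gamma^-$, and mass $y_\gamma q(T)\omega_{\gamma,T}$ to $\gamma[T]$ for each odd $T$. Every delivered measure is a multiple of $\mu_W$ for its destination mask, and so is every measure that stays in place. This proves the assertion about the seeds.

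Let $\mathcal E_\gamma$ be the set of stacks with prefix $\gamma$. We compute its net loss of mass. All sums converge absolutely, because the total mass moved is at most one.

- Moves belonging to $\gamma$ cause a loss of $y_\gamma$.
- Moves belonging to proper extensions of $\gamma$ stay inside $\mathcal E_\gamma$.
- Moves belonging to a stack $\gamma'\notin\mathcal E_\gamma$ involve only $\gamma'^-$, $\gamma'$ and the stacks $\gamma'[T]$. One of these lies in $\mathcal E_\gamma$ exactly when (12) holds. The loss is then $(-1)^{|T|}y_{\gamma'}q(T)\omega_{\gamma',T}$.

By (14), the mass of every $\mathcal E_\gamma$ falls from $\sigma(\gamma)$ to $\sigma(\gamma)/2$. Subtracting the corresponding masses for the one-letter extensions of $\gamma$ shows that $\gamma$ has mass $\pi(\gamma)/2$. The other half has retired. □

### D.2 Proof of the main theorem

Lemma C.3 gives $p(\mathcal F)=Z_\varnothing>0$. Condition on the update orders. We maintain the following invariant:

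> Given the history of retirements, the active stacks are independent with their initial laws. Given also these stacks, the seeds have law $\mu_W$, where $W$ is the total mask.

Initially $W$ contains every scope, so $\mu_W=\mathbb P$ and the invariant holds. Lemma D.1 preserves it, since neither $\pi$ nor the retirement probability depends on the other stacks.

Each update therefore retires its worker with conditional probability $1/2$. The lifetimes are independent geometric variables of mean two, and $\tau$ is their maximum. Hence $\Pr(\tau>t)\le m2^{-t}$ and
$$\mathbb E\tau\le\sum_{t\ge0}\min\{1,m2^{-t}\}\le2+\log_2m.$$
Given any complete retirement history, the seeds have law $\mu_\varnothing$. So the output has law $p_{\mathcal F}$ and is independent of $\tau$.

The expected number of updates is $2\lceil m/D\rceil\le4m/D$. Overwriting or redrawing $U(T)$ resamples at most $|T|D$ constraints. By (10) and the masses found in Lemma D.1, the expected number resampled in one update is at most
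$$D\sum_\gamma y_\gamma\sum_Tq(T)\,\omega_{\gamma,T}|T|\le D\cdot\tfrac34\cdot\tfrac19.$$
The expected total is at most $m$. It remains to bound the number of operations.

### D.3 Cost of the updates

Store seeds only on an ancestor-closed set containing $[n]$, with reverse pointers for list entries. Draw any other initial seed when it is first needed. Store masks by counters at sites. Evaluating $\kappa_s$ takes $2^{|L_s|}$ denoiser calls and $O(4^{|L_s|})$ operations.

**Stacks and estimators.** A generator run with parameter $l$ draws $\mathrm{poly}(l,k,\Delta)$ lists. Each has $\mathbb E4^{|L|}=O(1)$ given the earlier draws, because $4\lambda\alpha\le1/2$. Since $l$ has a geometric tail, a run and its frame trial have expected cost $\mathrm{poly}(k,\Delta)$. The same holds for the subcritical recursion of Lemma C.4.

Under $\pi$, the expected sum of a nonnegative cost over the frames of a stack is at most $\frac43\cdot\frac18$ times its largest expectation under a generator. The stack has law $\pi$ both before an update and, if the worker survives, after it. So the estimators and the bookkeeping for the new stack have expected cost $\mathrm{poly}(k,\Delta)$.

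**Transfers.** Condition on the stacks and the estimator randomness. The old seeds then have some law $\mu_W$. For a transfer with batch $P$ and frame $T$, let $Q=P\cup U(T)$. Its expected size is $\mathrm{poly}(k,\Delta)$ by the preceding paragraph. Give every site an independent spare list $L'_s$, to be used if it is redrawn.

A *route* is a self-avoiding sequence of sites starting in $Q$. Each step follows an entry of an old or spare list, in either direction. We also allow at most one *jump* between variables in equal or neighboring scopes. Let $Q^*$ be the set of endpoints of routes.

After Step 1, every live constraint contains a descendant of a site in $Q$. The transfer finds these constraints through reverse pointers and evaluates them through their ancestors. It may then explore one set $\mathrm{an}(V(\Gamma^+(c)))$ and the ancestors of the redrawn sites. The lists written in Step 1 join only sites of $Q$, so all sites visited lie in $Q^*$. Values, ranks and intersections with the mask can be memoized along lists. Apart from the lists of $T$, which we have already counted, the cost is at most
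$$\mathrm{poly}(k,\Delta)\sum_{s\in Q^*}\big(4^{|L_s|}+4^{|L'_s|}\big). \tag{15}$$

From (6), for $u\ne u'$,
$$\mathbb P(u\in L_s)\le2b_{su},\qquad \mathbb P(u,u'\in L_s)\le4b_{su}b_{su'},$$
$$\mathbb E4^{|L_s|}\le2,\qquad \mathbb E\big[4^{|L_s|};\,u\in L_s\big]\le8b_{su}.$$
A route uses at most two entries at each site, and at most one at its endpoint. By (8), a specified route contributes $O(\prod\frac94b_{su})$ to the expected sum in (15), with one factor per list step. Summing over the direction, the choice of old or spare list, and the next site gives at most $9\alpha\le9/16$ per step. A jump has at most $kD^2$ destinations. The expected sum is therefore at most
$$O(|Q|kD^2)\sum_{j\ge0}(j+2)(9/16)^j=O(|Q|kD^2).$$

Thus an update has expected cost $\mathrm{poly}(k,\Delta)$. The same calculation with $Q=[n]$ and no jumps bounds the initial seed generation and the final evaluation by $O(n)$. This completes the proof of Theorem 3.2. □

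## E Proof of the parallel bound

Take $\alpha=\delta=0$, so all lists are empty. Generator outputs do not depend on seeds or masks. At the start of a round, each active worker $r$ can therefore perform all the generator runs needed for its estimators. Let $C_r$ consist of its own group and all constraints in its stack or in these runs. Given the retirement history, the sets $C_r$ are independent by the invariant of Appendix D.2.

The update touches seeds and mask counters only in scopes within distance three of $C_r$ in the dependency graph. Say that two workers *conflict* if their sets are within distance seven. Updates that do not conflict commute.

**Few workers use each constraint.** Couple the stack with its growth process under $\pi$. First draw the growth decisions, and the parameters $(l,j_1,\dots,j_t)$ of every generator run in the stack and the estimators, proceeding as if no run fails. Create a *slot* for each constraint choice in these runs. Each slot refers to the worker's initial batch, to the batch $V(\Gamma^+(f))$ of an earlier slot, or to an empty or nonexistent batch.

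This arrangement has the same law for every worker. The sum of the parameters $l$ has an exponential tail with absolute constants. Indeed, the stack length is geometric, and the estimator recursion is a subcritical branching process with geometric offspring tails. This sum bounds the number of slots.

Now fill each slot by the direct rule, leaving it void if no constraint is chosen. An actual execution uses a subset of the filled slots. Between successive slots, the transition matrix is
$$M(f,f')=\mathbf 1\{\mathrm{dist}(f,f')\le2\}/\Lambda .$$
It is symmetric, with row and column sums at most one. A given scope meets the initial batches of at most $D\le\Lambda$ workers. Hence, for a fixed arrangement and slot, the probability that the slot holds a given constraint $f$, summed over workers, is at most one. It follows that
$$\sum_r\Pr(f\in C_r)=O(1).$$
By independence and Chernoff's inequality, every constraint lies in $O(\log n')$ of the sets $C_r$, except with probability $(n')^{-20}$. With the same error probability, every worker's parameters $l$ sum to $O(\log n')$. On these events, the conflict graph has maximum degree $g=O(D^8\log^2n')$, and each update takes $\mathrm{poly}(k,\Delta,\log n')$ operations.

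**Scheduling.** Use the random-order argument of Nguyen & Onak (2008). The order is independent of the conflict graph. So the expected number of paths on $z$ workers that increase in this order is at most $mg^{z-1}/z!$. Except with probability $(n')^{-20}$, all such paths have length $O(g+\log n')$.

Run each update as soon as its earlier conflicting updates have finished. This reproduces the sequential round exactly, whether or not the events above hold. A union bound over the first $O(\log n')$ rounds, together with the tail bound on $\tau$, gives the stated depth.

The conflict graph can be built by sorting. By independence and the bound on $\sum_r\Pr(f\in C_r)$, each worker contributes $\mathrm{poly}(\Delta)$ conflicts in expectation, counted with multiplicity. Together with Appendix D.3, this gives the stated work and proves Theorem 4.1. □

## F Further related work

**Sampling local lemmas.** Frames generalize 2-trees, which go back to Alon (1991). The signed 2-tree expansion, its even-to-odd transfer and the recursive estimation of its weights are due to Liu et al. (2026a). Their sampler removes and reinserts constraints recursively. Achlioptas (2026) and Jain et al. (2026) use related flows for approximate sampling from product distributions, also under asymmetric conditions. Encoding interactions as extra constraints does not reduce Corollary 3.3 to those results. In a mean-field model, all the extra constraints are within distance two of one another, and their violation probabilities sum to order $n$.

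**Exact and distributed sampling.** Maintaining a known conditional law given auxiliary state is the principle of the randomness recycler (Fill & Huber, 2000) and of dynamic sampling (Feng et al., 2021). Geometric absorption from a quasi-stationary law is classical (Darroch & Seneta, 1965). Our construction prescribes that law and solves for the moves. Fu et al. (2023) give a distributed sampling local lemma in the LOCAL model, which does not charge for local computation. Liu et al. (2026b) give exact local samplers under coupling independence. Their general theorem concerns pairwise systems with positive weights and does not impose hard constraints of higher arity.
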